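\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tN}{\tilde N}
\numberwithin{equation}{section}
\begin{document}

\title{Existence, Non-Uniqueness and a Financial Application:\\
Quadratic Backward Stochastic Differential Equations with a Non-Monotone Jump Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bounded solutions of scalar quadratic backward stochastic differential equations whose generator contains a jump term $\int j(U)\,dm$. Here $j\ge0$ is locally Lipschitz, $j(u)=O(u^2)$ at zero, and $u+j(u)\to+\infty$ as $u\to-\infty$. Khallout and Chala use the case $j(u)=u^2/2$ in risk-sensitive control. We prove that, if the L\'evy measure $m$ is infinite, every bounded terminal value has a continuum of bounded solutions. Suppose also that the rest of the generator is $z^2/2$ and that $j$ is convex with locally Lipschitz derivative. We then find all the values that a solution can take at finitely many times. Their sharp lower bound solves the equation in which $u+j(u)$ is replaced by its monotone hull. In this convex class a finite L\'evy measure gives uniqueness, and an integral test gives the exact oscillation up to which all terminal values have a solution. We apply the results to an insurance cash flow.
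\end{abstract}

\section{Introduction}

Backward stochastic differential equations (BSDEs in short) with quadratic growth are a standard tool in risk-sensitive control. In a Brownian filtration, their theory for bounded terminal values is due to Kobylanski \cite{Kob}. El Karoui and Hamad\`ene \cite{EH} used them to represent the logarithm of an exponential cost. Djehiche, Tembine and Tempone \cite{DTT} used this representation to derive a maximum principle.

Lipschitz BSDEs with jumps were solved by Tang and Li \cite{TL} and by Barles, Buckdahn and Pardoux \cite{BBP}, who noticed that the comparison theorem can fail. Royer \cite{Roy} gave a condition that restores it. For a jump term $\int j(U)\,dm$, her condition is essentially $j'\ge-1$. The theory beyond the Lipschitz case was developed in \cite{Bec,Mor,LS,EMN,KPZ,FT,BBK,MS}. To our knowledge, the results of this theory that allow an infinite L\'evy measure and all bounded terminal values assume a condition of Royer's type, or the structure bound
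\begin{equation}\label{structure}
j(u)\le \vartheta^{-1}(e^{\vartheta u}-1-\vartheta u)\quad\text{for some }\vartheta>0.
\end{equation}
Each of these forces $u+j(u)\le0$ for $u\le0$. Without them, the fixed point method of Kazi-Tani, Possama\"{\i} and Zhou \cite{KPZ} gives a solution for small terminal values, unique in a small ball. Fujii and Takahashi \cite{FT} prove uniqueness without comparison, but under a structure bound and a Lipschitz condition in $L^2(m)$.

Khallout and Chala \cite{KC} derive risk-sensitive optimality conditions for forward-backward systems with jumps. Their Lemma 3.1 introduces a quadratic BSDE. When the backward state has no jumps, it reads
\begin{equation}\label{KC}
d\Lambda=-\Big\{f(t)+\frac\theta2|l|^2+\frac\theta2\int_\Gamma|L|^2\,m(d\lambda)\Big\}dt+l\,dW+\int_\Gamma L\,\tN(dt,d\lambda).
\end{equation}
They state, for every $\theta>0$, that this equation has a unique solution and that $e^{\theta\Lambda}$ is the conditional exponential cost. After scaling, (\ref{KC}) has $j(u)=u^2/2$, which satisfies neither condition above. The purpose of this paper is to determine how far these statements can be taken.

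An insurance contract shows what is at stake. A company pays an amount $M$ at time $T$ if the policyholder is alive, and death occurs at rate $\nu$. Equation (\ref{KC}) values the contract by its mean plus a variance loading charged continuously in time, as in \cite{PS}. If death is the only source of jumps, the value at time zero is
\begin{equation}\label{price}
\Lambda(0)=\frac{Me^{-\nu T}}{1-\frac{\theta M}{2}(1-e^{-\nu T})}.
\end{equation}
There is no bounded solution once the denominator is zero or negative. Now add to the filtration an independent L\'evy process with infinitely many small jumps, on which the contract does not depend. We shall see that bounded solutions then exist for every $M$, and that their initial values fill a half-line.

Our aim is to prove that this behaviour is general. Put $\psi(u)=u+j(u)$. Let $j\ge0$ be locally Lipschitz with $j(u)=O(u^2)$ at zero, and suppose that $\psi(-\infty)=+\infty$. All solutions and terminal values below are bounded.
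\begin{itemize}
\item If $m(\Gamma)=\infty$, every terminal value has a continuum of solutions (Theorem \ref{exist}). The rest of the generator need only be Lipschitz in $y$, and measurable with quadratic growth in $z$.
\item Let also the rest of the generator be $z^2/2$, and let $j$ be convex with locally Lipschitz derivative. Let $\rho$ be the solution operator obtained by replacing $\psi$ with its largest nondecreasing minorant. If $m(\Gamma)=\infty$, a solution can pass through adapted values $\eta_i$ at finitely many times $t_i$ if and only if $\eta_i\ge\rho_{t_i}(\eta_{i+1})$ for all $i$ (Theorem \ref{main}).
\item In the same convex class, let $0<m(\Gamma)<\infty$. Then solutions are unique. They exist for all terminal values of oscillation at most $c$ if and only if $\int_c^\infty dy/\psi(-y)^+>m(\Gamma)T$ (Theorem \ref{finite}).
\end{itemize}

The closest earlier result is that of Delbaen, Hu and Bao \cite{DHB} on Brownian BSDEs with superquadratic convex generators. There, some bounded terminal values have no bounded solution, and those that have one have infinitely many. We borrow their idea of spending an excess of initial value through the martingale part. Our mechanism is different. It does not depend on growth, since it applies to $j(u)=2(\sqrt{1+u^2}-1)$, and it gives existence for \emph{all} bounded terminal values. Counterexamples for point processes with discontinuous compensators are given in \cite{CFJ}. Nonlinear supermartingales and minimal supersolutions are studied in \cite{Peng,DHK}. Passing to the monotone hull is the idea behind monotone mean-variance preferences \cite{MMRT}.

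The paper is organized as follows. Section 2 gives the setting and the assumptions. In Section 3 we construct an auxiliary process and prove the existence theorem. Section 4 gives the necessary and sufficient conditions in the convex case. Section 5 returns to (\ref{KC}) and to the insurance contract. Section 6 contains concluding remarks.

\section{Problem and settings}

Fix $T>0$. The filtration $(\mathcal F_t)_{t\le T}$ is the usual augmentation of the one generated by two independent processes:
\begin{enumerate}
\item[(i)] a one-dimensional Brownian motion $W$;
\item[(ii)] a Poisson random measure $N$ on $[0,T]\times\Gamma$, $\Gamma\subset\R\setminus\{0\}$, with compensator $m(d\lambda)dt$, where $m$ is $\sigma$-finite.
\end{enumerate}

\begin{notation}
We write $\tN=N-m\,dt$, $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and $\operatorname{osc}\xi=\operatorname{ess\,sup}\xi-\operatorname{ess\,inf}\xi$. The points $(t,\lambda)$ charged by $N$ are called atoms. Integrals $dm$ are over $\Gamma$ unless another set is shown. Throughout, $\psi(u)=u+j(u)$.
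\end{notation}

We consider the equation
\begin{equation}\label{EQ}
dY_t=-\Big\{g(t,Y_t,Z_t)+\int j(U_t)\,dm\Big\}dt+Z_t\,dW_t+\int_\Gamma U_t(\lambda)\,\tN(dt,d\lambda).
\end{equation}

\begin{definition}
A solution on $[t_0,t_1]$ is a triple $(Y,Z,U)$ satisfying (\ref{EQ}) there, such that $Y$ is adapted, c\`adl\`ag and bounded by a constant, $Z$ and $U$ are predictable, and $\E\int_{t_0}^{t_1}(Z_t^2+\int U_t^2\,dm)\,dt<\infty$. The interval is $[0,T]$ unless we say otherwise.
\end{definition}

Suppose that $Y$ takes values in a closed interval $I$. The predictable set $\{Y_{t-}+U_t(\lambda)\notin I\}$ contains no atom, so it is $d\mathbb P\,dt\,dm$-null. We always choose $U$ so that $Y_-+U\in I$. In particular, $|U|$ is at most the length of $I$. Note also that $Y$ is almost surely continuous at each fixed time.

We introduce the following assumptions.

\medskip
\noindent$\mathbf H_1$: $g$ is predictable in $(\omega,t)$ and Borel in $(y,z)$, jointly, and for some $C_g>0$,
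\[
|g(t,y,z)-g(t,y',z)|\le C_g|y-y'|,\qquad |g(t,0,z)|\le C_g(1+z^2).
\]
$\mathbf H_2$: $j:\R\to[0,\infty)$ is locally Lipschitz, and $j(u)=O(u^2)$ as $u\to0$.

\medskip
\noindent$\mathbf H_3$: $\psi(u)\to+\infty$ as $u\to-\infty$.

\medskip
\noindent$\mathbf H_4$: $g=z^2/2$, and $j$ is convex and differentiable with $j'$ locally Lipschitz.

\medskip
Under $\mathbf H_2$ and $\mathbf H_4$, assumption $\mathbf H_3$ holds exactly when the condition $j'\ge-1$ fails somewhere. Apart from standard stochastic calculus, we use only the following result.

\begin{proposition}[\cite{TL,BBP}]\label{lip}
Consider a BSDE driven by $W$ and $\tN$ with a square-integrable terminal value. Suppose that its generator is predictable, bounded at the origin, and uniformly Lipschitz on $\R\times\R\times L^2(m)$. Then there is a unique triple $(Y,Z,U)$ satisfying it with $\E[\sup_tY_t^2+\int_0^T(Z_t^2+\int U_t^2dm)dt]<\infty$.
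\end{proposition}

\section{Existence and auxiliary process}

For $\varepsilon>0$ put
\[
j_\varepsilon(u)=\psi(u\vee(-\varepsilon))-u .
\]
We shall turn a supersolution of the equation with $j_\varepsilon$ into a solution of (\ref{EQ}), by adding an auxiliary process $D\ge0$. This process stores the excess of the supersolution and is reset at chosen atoms. The first lemma chooses them.

\begin{lemma}\label{reset}
Let $m(\Gamma)=\infty$ and $0\le t_0<t_1\le T$. Let $a\ge0$ be predictable with $\int_{t_0}^{t_1}a_t\,dt<\infty$ a.s. There are stopping times $t_0=S_0<S_1<\cdots<t_1$ increasing to $t_1$, and a predictable set $\mathcal C\subset\Omega\times(t_0,t_1)\times\Gamma$, such that a.s., for every $k$:
\begin{enumerate}
\item[(i)] $\int_{S_k}^{S_{k+1}}a_t\,dt\le1$;
\item[(ii)] $\mathcal C$ contains exactly one atom with time in $(S_k,S_{k+1}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
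The adapted process $\int_{t_0}^ta_s\,ds+\log\frac{t_1-t_0}{t_1-t}$ is continuous and increases strictly from $0$ to $\infty$ on $[t_0,t_1)$. Let $S_x$ be the time at which it reaches $x\ge0$. Then (i) holds.

Fix $k$, and put $T_n=S_{k+1-2^{-n}}$ for $n\ge0$. Since $T_{n+1}>T_n$, there is $\delta_n>0$ with $\mathbb P(T_{n+1}-T_n<\delta_n)\le2^{-n}$. Choose $\Gamma^n\subset\Gamma$ with $n/\delta_n\le m(\Gamma^n)<\infty$. By the strong Markov property of $N$ at $T_n$, the set $(T_n,T_{n+1}]\times\Gamma^n$ contains no atom with probability at most $2^{-n}+e^{-n}$. So the union of these sets contains an atom a.s. Each of them contains finitely many, so there is a first one, at a stopping time $\sigma_k<S_{k+1}$.

Keep the part of the union with $t\le\sigma_k$, and let $\mathcal C$ be the union of these parts over $k$. It is predictable and satisfies (ii).
\end{proof}

\begin{lemma}\label{lift}
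Assume $\mathbf H_1$--$\mathbf H_3$ and $m(\Gamma)=\infty$. Let $\varepsilon,c>0$ and $t_0<t_1$. Suppose that a bounded adapted c\`adl\`ag process $\hat Y$ satisfies, on $[t_0,t_1]$,
\begin{equation}\label{super}
d\hat Y=-\Big\{g(t,\hat Y,\hat Z)+\int j_\varepsilon(\hat U)\,dm+a\Big\}dt+\hat Z\,dW+\int_\Gamma\hat U\,\tN(dt,d\lambda).
\end{equation}
Here $\hat Z,\hat U$ are predictable and square-integrable, $|\hat U|\le c$, and $a$ is as in Lemma \ref{reset}. Let $\delta$ be $\mathcal F_{t_0}$-measurable with $0\le\delta\le c$. Then (\ref{EQ}) has a solution on $[t_0,t_1]$ with
\[
Y_{t_0}=\hat Y_{t_0}+\delta,\qquad Y_{t_1}=\hat Y_{t_1},\qquad \hat Y\le Y\le\hat Y+\kappa,
\]
where $\kappa$ depends only on $c$, $j$, $C_g$ and $T$.
\end{lemma}

\begin{proof}
\emph{Step 1: the reset points.} Put $\tilde U=\hat U\vee(-\varepsilon)$. Then $|\tilde U|\le c$ and $0\le\tilde U-\hat U\le c$. Let
\[
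\mathcal B=\{\hat U<-\varepsilon\},\qquad\mathcal R=\mathcal B\cup\mathcal C,
\]
with $\mathcal C$ from Lemma \ref{reset}. A subscript $t$ denotes the section at time $t$.

Since $m(\mathcal B_t)\le\varepsilon^{-2}\int\hat U_t^2dm$, we have $\E\int_{t_0}^{t_1}m(\mathcal B_t)\,dt<\infty$. Hence $\mathcal B$ contains finitely many atoms a.s. By Lemma \ref{reset}(ii), $\E\int_{t_0}^{S_k}m(\mathcal C_t)\,dt=k$. Therefore
\begin{equation}\label{locfin}
\E\int_{t_0}^{S_k}m(\mathcal R_t)\,dt<\infty\quad\text{for every }k.
\end{equation}
Call the atoms in $\mathcal R$ reset points. Their times form a sequence of stopping times increasing to $t_1$. The integral of $a$ up to the first of them, or between two consecutive ones, is at most $2$.

\emph{Step 2: the auxiliary process.} For $x\in\R$ put
\[
h_t(x)=g(t,\hat Y_t,\hat Z_t)-g(t,\hat Y_t+x,\hat Z_t)+\int_{\mathcal R_t}\big[\psi(\tilde U_t)-\psi(\tilde U_t-x)\big]dm .
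\]
Define $D$ on $[t_0,t_1)$ by $D_{t_0}=\delta$ and the rules
\begin{equation}\label{D}
\begin{cases}
\dot D_t=a_t+h_t(D_t)&\text{between reset times},\\
D_t=\tilde U_t(\lambda)-\hat U_t(\lambda)&\text{at a reset point }(t,\lambda).
\end{cases}
\end{equation}
On bounded sets, $h_t$ is Lipschitz with a constant $C(1+m(\mathcal R_t))$, which is locally integrable in $t$ by (\ref{locfin}). So the differential equation has a unique local solution, path by path. It is adapted, being a limit of Picard iterates. Since $a\ge0$ and $h_t(0)=0$, it stays nonnegative.

By $\mathbf H_3$, choose $\kappa_0\ge c$ such that $\psi(u)\ge\max_{[-c,c]}\psi$ for all $u\le c-\kappa_0$. For $x\ge\kappa_0$ the integrand in $h_t(x)$ is nonpositive, so $h_t(x)\le C_gx$. Each piece of $D$ starts in $[0,c]$. Gronwall's lemma gives
\[
0\le D\le\kappa:=(\kappa_0+2)e^{C_gT}.
\]
In particular, $D$ is defined on all of $[t_0,t_1)$.

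\emph{Step 3: the equation before $t_1$.} Put
\[
J=(\tilde U-\hat U-D_-)\mathbf 1_{\mathcal R},\qquad Y=\hat Y+D,\qquad Z=\hat Z,\qquad U=\hat U+J.
\]
Outside $\mathcal R$ we have $U=\hat U\ge-\varepsilon$, so $j(U)=j_\varepsilon(\hat U)$. On $\mathcal R$ we have $U=\tilde U-D_-$, so
\[
j(U)-j_\varepsilon(\hat U)=\psi(\tilde U-D_-)-\psi(\tilde U)-J.
\]
By (\ref{D}), $dD=(a+h_t(D))dt+\int_\Gamma J\,N(dt,d\lambda)$. The process $J$ is bounded and (\ref{locfin}) holds, so we can compensate on $[t_0,S_k]$. This gives
\begin{align*}
dD={}&\Big\{a+g(t,\hat Y,\hat Z)-g(t,Y,Z)-\int\big[j(U)-j_\varepsilon(\hat U)\big]dm\Big\}dt\\
&+\int_\Gamma J\,\tN(dt,d\lambda).
\end{align*}
Adding (\ref{super}), we see that $(Y,Z,U)$ satisfies (\ref{EQ}) on each $[t_0,S_k]$, and $U$ is square-integrable there.

\emph{Step 4: the terminal time.} Let $b$ be a bound for $|Y|$. By $\mathbf H_1$, the number $F=\E\int_{t_0}^{t_1}|g(t,Y,Z)|\,dt$ is finite. Take expectations in (\ref{EQ}), and then in It\^o's formula for $Y^2$. Since $j\ge0$, we get
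\[
\E\int_{t_0}^{S_k}\!\!\int j(U)\,dm\,dt\le2b+F,\qquad
\E\int_{t_0}^{S_k}\!\!\int U^2dm\,dt\le b^2+2b(2b+2F).
\]
These bounds do not depend on $k$, so they hold with $t_1$ in place of $S_k$. Thus every term of (\ref{EQ}) converges a.s. as $t\uparrow t_1$, and $Y_{t_1-}$ exists.

All but finitely many reset points lie outside $\mathcal B$, and at such a point $D=0$. Hence $Y=\hat Y$ along a sequence of times increasing to $t_1$. It follows that $Y_{t_1-}=\hat Y_{t_1-}=\hat Y_{t_1}$ a.s. Setting $Y_{t_1}=\hat Y_{t_1}$ completes the solution.
\end{proof}

\begin{theorem}[Existence and non-uniqueness]\label{exist}
Assume $\mathbf H_1$--$\mathbf H_3$ and $m(\Gamma)=\infty$. For every bounded $\mathcal F_T$-measurable $\xi$ there is $y_0\in\R$ with the following property. For each $y\ge y_0$, equation (\ref{EQ}) has a solution with $Y_T=\xi$ and $Y_0=y$.
\end{theorem}

\begin{proof}
Let $c=1+\operatorname{osc}\xi$, and choose $C_0\ge1$ with $j(u)\le C_0u^2$ on $[-c,c]$. Put
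\[
\varepsilon=\frac1{3C_0},\qquad\vartheta=\max\Big(\frac2\varepsilon,\,2C_g\Big),\qquad e_\vartheta(u)=\frac{e^{\vartheta u}-1-\vartheta u}{\vartheta}.
\]
We claim that $j_\varepsilon\le e_\vartheta$ on $[-c,c]$. For $u\ge0$, we have $e_\vartheta(u)\ge\vartheta u^2/2\ge C_0u^2$. For $-\varepsilon\le u\le0$, we use $1-e^{-x}\ge x/3$ on $[0,2]$:
\[
e_\vartheta(u)=\int_0^{|u|}(1-e^{-\vartheta s})\,ds\ge\int_0^{|u|}(1-e^{-2s/\varepsilon})\,ds\ge\frac{u^2}{3\varepsilon}=C_0u^2.
\]
For $u\le-\varepsilon$, we have
\[
u+j_\varepsilon(u)=\psi(-\varepsilon)\le-\tfrac23\varepsilon\le-1/\vartheta\le u+e_\vartheta(u).
\]
This proves the claim.

Let $X_t=\vartheta^{-1}\log\E_te^{\vartheta\xi}$. It takes values between the essential bounds of $\xi$. Martingale representation and It\^o's formula give square-integrable $\hat Z,\hat U$, with $|\hat U|\le c$, such that
\[
dX=-\Big\{\frac\vartheta2\hat Z^2+\int e_\vartheta(\hat U)\,dm\Big\}dt+\hat Z\,dW+\int_\Gamma\hat U\,\tN(dt,d\lambda).
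\]
Put $\alpha(t)=(1+\|\xi\|_\infty)(e^{C_g(T-t)}-1)$ and $\hat Y=X+\alpha$. Then $\hat Y_T=\xi$, and
\[
g(t,\hat Y,\hat Z)\le C_g(1+\|\xi\|_\infty+\alpha)+C_g\hat Z^2\le-\alpha'+\tfrac\vartheta2\hat Z^2 .
\]
So (\ref{super}) holds with the nonnegative integrable process
\[
a=-\alpha'+\tfrac\vartheta2\hat Z^2-g(t,\hat Y,\hat Z)+\int(e_\vartheta-j_\varepsilon)(\hat U)\,dm .
\]
Take $y_0=\hat Y_0$. Apply Lemma \ref{lift} with $\delta=y-y_0$ and with $\max(c,\delta)$ as its constant $c$.
\end{proof}

\section{Necessary and sufficient conditions in the convex case}

In this section we assume $\mathbf H_2$ and $\mathbf H_4$. Then $\psi$ is convex, $\psi(0)=0$ and $\psi'(0)=1$. Adding a constant to $Y$ preserves (\ref{EQ}).

\subsection{Finite L\'evy measure}

\begin{lemma}\label{barrier}
Let $\mu=m(\Gamma)<\infty$.
\begin{enumerate}
\item[(i)] On any $[t_0,T]$, equation (\ref{EQ}) has at most one solution with a given terminal value.
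\item[(ii)] Let $\beta\ge0$ be a $C^1$ function on $[0,T]$ with $-\beta'\ge\mu\,\psi(-\beta)^+$. If $0\le\xi\le\beta(T)$, there is a solution with $Y_T=\xi$ and $0\le Y_t\le\beta(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\mu<\infty$, equation (\ref{EQ}) can be written as
\begin{equation}\label{uncomp}
dY=-\Big\{\frac12Z^2+\int\psi(U)\,dm\Big\}dt+Z\,dW+\int_\Gamma U\,N(dt,d\lambda).
\end{equation}
Put $P=e^Y$, $H=P_-Z$, $K=P_-(e^U-1)$ and $G(x,x')=x\,\psi(\log x'-\log x)$. By It\^o's formula, (\ref{uncomp}) is equivalent to
\begin{equation}\label{P}
dP=-\int G(P_-,P_-+K)\,dm\,dt+H\,dW+\int_\Gamma K\,N(dt,d\lambda),
\end{equation}
for $P$ bounded and bounded away from zero. Project both arguments of $G$ onto a compact interval of $(0,\infty)$. Since $\mu<\infty$, the resulting equation is covered by Proposition \ref{lip}. Choosing an interval that contains the ranges of two given solutions proves (i).

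For (ii), project onto $[1,e^{\beta(t)}]$ at time $t$, and let $P$ solve the projected equation with $P_T=e^\xi$. Let $X$ be either $P-e^\beta$ or $1-P$. We check that the $dt$-coefficient of $X$, in the form (\ref{P}), is nonnegative when $X_->0$.

In the first case the projected $G$ equals $e^\beta\psi(u)$ with $u\in[-\beta,0]$. By convexity, $\psi(u)\le\psi(-\beta)^+$. So the coefficient is at least $e^\beta(-\beta'-\mu\psi(-\beta)^+)\ge0$. In the second case the projected $G$ equals $\psi(u)$ with $u\ge0$, so the coefficient is again nonnegative.

Apply Tanaka's formula between atoms, and use $\Delta X^+\ge-X_-^+$ at atoms. Since $X_T^+=0$, we obtain $\E X_t^+\le\mu\int_t^T\E X_s^+\,ds$. Hence $X^+=0$, that is, $1\le P\le e^\beta$. As in Section 2, $P_-+K$ then lies in the same interval a.e. The projection is therefore inactive, and $Y=\log P$ is the required solution.
\end{proof}

\begin{theorem}[Exact solvability threshold]\label{finite}
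Assume $\mathbf H_2$, $\mathbf H_4$ and $0<m(\Gamma)<\infty$. Solutions of (\ref{EQ}) are determined by their terminal values. For $c>0$, every $\xi$ with $\operatorname{osc}\xi\le c$ has a solution if and only if
\begin{equation}\label{test}
\int_c^\infty\frac{dy}{\psi(-y)^+}>m(\Gamma)\,T\qquad(1/0=\infty).
\end{equation}
\end{theorem}

\begin{proof}
Uniqueness is Lemma \ref{barrier}(i). Put $\mu=m(\Gamma)$. If $\psi(-c)\le0$, the integral diverges at $c$, because $\psi$ is locally Lipschitz. In that case Lemma \ref{barrier}(ii) applies with $\beta\equiv c$.

Suppose that $\psi(-c)>0$. By convexity, $\psi(-y)>0$ for all $y\ge c$. The solution of $-\beta'=\mu\psi(-\beta)$, $\beta(T)=c$, is finite exactly for
\[
t>t^*:=T-\frac1\mu\int_c^\infty\frac{dy}{\psi(-y)}.
\]
If (\ref{test}) holds, then $t^*<0$, and Lemma \ref{barrier}(ii) applies.

Otherwise $t^*\ge0$. Let $\tau$ be the time of the first atom, and let $\xi=c\mathbf 1_{\{\tau>T\}}$. For any $t_0\in(t^*,T)$, the triple
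\[
Y_t=\beta(t)\mathbf 1_{\{t<\tau\}},\qquad Z_t=0,\qquad U_t=-\beta(t)\mathbf 1_{\{t\le\tau\}}
\]
solves (\ref{uncomp}) on $[t_0,T]$. A solution on $[0,T]$ would agree with it there, by uniqueness. Now $\mathbb P(\tau>T)>0$, and $\beta(t_0)\to\infty$ as $t_0\downarrow t^*$. This contradicts boundedness.
\end{proof}

\subsection{The monotone equation}

If $\mathbf H_3$ holds, let $u_*<0$ be the smallest minimizer of $\psi$, and put
\[
\psi_*(u)=\psi(u\vee u_*),\qquad j_*(u)=\psi_*(u)-u.
\]
Thus $j_*=j_\varepsilon$ with $\varepsilon=-u_*$. If $\mathbf H_3$ fails, put $\psi_*=\psi$ and $j_*=j$. In both cases $\psi_*$ is the largest nondecreasing minorant of $\psi$, $j_*\le j$, and $j_*'=\max(j',-1)$. Also $j_*$ satisfies $\mathbf H_2$ and $\mathbf H_4$. We call (\ref{EQ}) with $j_*$ in place of $j$ the \emph{monotone equation}.

The results of this subsection are of a known type, and the use of the dual density follows \cite{DHR,LS}. We give proofs because $j_*'$ may attain the value $-1$, which is excluded in \cite{BBK,FT}.

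\begin{lemma}\label{comp}
Let $(\bar Y,\bar Z,\bar U)$ solve the monotone equation on $[t_0,t_1]$, with $\bar Y$ in an interval of length $c$. Let $(Y,Z,U)$ solve either (\ref{EQ}) or the monotone equation there. There are finite constants $C$ and $p>1$, depending only on $c$ and $j$, such that
\[
\bar Y_t-Y_t\le C\Big(\E_t\big[((\bar Y_{t_1}-Y_{t_1})^+)^p\big]\Big)^{1/p},\qquad t_0\le t\le t_1.
\]
\end{lemma}

\begin{proof}
We may assume $0\le\bar Y\le c$. Let $C_1\ge1$ be a Lipschitz constant of $j_*'$ on $[-c,c]$. For $|u|\le c$,
\begin{equation}\label{conj}
uj_*'(u)-j_*(u)=\int_0^usj_*''(s)\,ds\ge\frac1{C_1}\int_0^uj_*'(s)j_*''(s)\,ds=\frac{j_*'(u)^2}{2C_1}.
\end{equation}
Put $\gamma=j_*'(\bar U)\ge-1$. Fix $t$, and let $V\ge0$ solve
\[
dV=V_-\Big(\bar Z\,dW+\int_\Gamma\gamma\,\tN(ds,d\lambda)\Big),\qquad V_t=1.
\]
Let $k=c+1-\bar Y$ and $q=1+\frac1{2C_1(c+1)}$. Both $k$ and $k_--\bar U$ lie in $[1,c+1]$. Put $r(\gamma)=(1+\gamma)^q-1-q\gamma\ge0$. Multiplying $(1+\gamma)^{q-1}\le1+(q-1)\gamma$ by $1+\gamma$ gives $r(\gamma)\le(q-1)\gamma^2$.

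By It\^o's formula, the drift of $kV^q$ is $V_-^q$ times
\[
\Big(k_-\frac{q(q-1)}2+\frac12-q\Big)\bar Z^2+\int\big[(k_--\bar U)\,r(\gamma)+j_*(\bar U)-q\bar U\gamma\big]dm .
\]
The coefficient of $\bar Z^2$ is at most $(c+1)(q-1)-\frac12\le0$. By (\ref{conj}) and $\bar U\gamma\ge0$, the integrand is at most $\big((c+1)(q-1)-\frac1{2C_1}\big)\gamma^2=0$. So $kV^q$ is a nonnegative local supermartingale. Hence $\E_tV_\sigma^q\le c+1$ for all stopping times $\sigma\in[t,t_1]$.

Let $\tilde\jmath\in\{j,j_*\}$ be the function in the equation for $Y$. The drift of $V(Y-\bar Y)$ is
\[
-V_-\Big\{\tfrac12(Z-\bar Z)^2+\int\big[\tilde\jmath(U)-j_*(\bar U)-\gamma(U-\bar U)\big]dm\Big\}.
\]
It is nonpositive, because $\tilde\jmath\ge j_*$ and $j_*$ is convex. The process $V(Y-\bar Y)$ is of class (D), so it is a supermartingale. Thus $\bar Y_t-Y_t\le\E_t[V_{t_1}(\bar Y_{t_1}-Y_{t_1})]$. H\"older's inequality with $p=q/(q-1)$ finishes the proof.
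\end{proof}

\begin{proposition}\label{rho}
For any $m$ and any bounded $\xi$, the monotone equation has a unique solution with terminal value $\xi$. Its first component, denoted $\rho_t(\xi)$, stays between the essential bounds of $\xi$. Every solution of (\ref{EQ}) satisfies
\begin{equation}\label{lower}
Y_s\ge\rho_s(Y_t),\qquad 0\le s\le t\le T.
\end{equation}
\end{proposition}

\begin{proof}
Lemma \ref{comp} gives uniqueness on every interval. For existence, assume $0\le\xi\le c$. Choose $\Gamma_n\uparrow\Gamma$ with $m(\Gamma_n)<\infty$. Let $\xi_n$ be the conditional expectation of $\xi$ given $W$ and the restriction of $N$ to $[0,T]\times\Gamma_n$.

Since $\psi_*(-c)\le0$, we can apply Lemma \ref{barrier}(ii) to $j_*$, with $\beta\equiv c$, in this smaller filtration. It gives a solution $(Y^n,Z^n,U^n)$ with $Y^n_T=\xi_n$ and $0\le Y^n\le c$. Setting $U^n=0$ outside $\Gamma_n$, we obtain a solution in the full filtration.

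We have $\xi_n\to\xi$ in every $L^r$, $r<\infty$. By Lemma \ref{comp} and Doob's inequality, $\Delta_{nk}=\sup_t|Y^n_t-Y^k_t|$ tends to zero in $L^2$ as $n,k\to\infty$. Let $A^n$ be the time integral of the generator along the $n$-th solution. It is increasing and $\E_t[A^n_T-A^n_t]\le c$, so $\E(A^n_T)^2\le2c^2$. It\^o's formula for $(Y^n-Y^k)^2$ gives
\begin{multline*}
\E\int_0^T\Big(|Z^n-Z^k|^2+\int|U^n-U^k|^2dm\Big)dt\\
\le\E|\xi_n-\xi_k|^2+2\,\E\big[\Delta_{nk}(A^n_T+A^k_T)\big]\longrightarrow0.
\end{multline*}
On $[-c,c]$ we have $|j_*(u)-j_*(u')|\le C_1(|u|+|u'|)|u-u'|$. So the generators converge in $L^1(dt\,d\mathbb P)$, and the limit is a solution.

Finally, if $\eta$ is $\mathcal F_t$-measurable, then $\rho_t(\eta)=\eta$ by uniqueness on $[t,T]$. Lemma \ref{comp} on $[0,t]$, with $\bar Y=\rho(Y_t)$, gives (\ref{lower}).
\end{proof}

\subsection{Infinite L\'evy measure}

We now show that (\ref{lower}) is the only constraint on the values of a solution at finitely many times.

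\begin{theorem}[The values of the solutions]\label{main}
Assume $\mathbf H_2$, $\mathbf H_4$ and $m(\Gamma)=\infty$.
\begin{enumerate}
\item[(i)] If $j'\ge-1$ everywhere, every bounded $\xi$ has exactly one solution.
\item[(ii)] Otherwise, let $0=t_0<\cdots<t_n=T$, and let $\eta_i$ be bounded and $\mathcal F_{t_i}$-measurable. There is a solution of (\ref{EQ}) with $Y_{t_i}=\eta_i$ for all $i$ if and only if
\begin{equation}\label{chain}
\eta_i\ge\rho_{t_i}(\eta_{i+1}),\qquad 0\le i<n.
\end{equation}
It can be chosen with a bound depending only on $\max_i\|\eta_i\|_\infty$, $j$ and $T$.
\end{enumerate}
In case (ii), the initial values of the solutions with $Y_T=\xi$ form exactly the half-line $[\rho_0(\xi),\infty)$.
\end{theorem}

\begin{proof}
In case (i), $j=j_*$ and Proposition \ref{rho} applies. In case (ii), $\mathbf H_3$ holds. The necessity of (\ref{chain}) follows from (\ref{lower}).

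Conversely, assume (\ref{chain}) and put $c=1+2\max_i\|\eta_i\|_\infty$. On $[t_i,t_{i+1}]$, the process $\hat Y=\rho(\eta_{i+1})$ satisfies (\ref{super}) with $\varepsilon=-u_*$, $a=0$ and $|\hat U|\le c$. The variable $\delta=\eta_i-\rho_{t_i}(\eta_{i+1})$ lies in $[0,c]$. Lemma \ref{lift} gives a solution on this interval that goes from $\eta_i$ to $\eta_{i+1}$, with a bound of the stated kind. Joining these solutions proves sufficiency. The last assertion is the case $n=1$.
\end{proof}

\begin{corollary}\label{closure}
In case (ii) of Theorem \ref{main}, let $\hat Y$ be a bounded adapted c\`adl\`ag process with $\hat Y_T=\xi$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\hat Y$ is the limit in $L^1(dt\,d\mathbb P)$ of a uniformly bounded sequence of solutions of (\ref{EQ}) with terminal value $\xi$.
\item[(b)] $\hat Y_s\ge\rho_s(\hat Y_t)$ for all $s\le t$.
\end{enumerate}
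\end{corollary}

\begin{proof}
Assume (b). Theorem \ref{main} gives uniformly bounded solutions $Y^n$ that agree with $\hat Y$ at the times $t_i=iT/n$. They are supermartingales, since the generator is nonnegative. For $t_i\le t<t_{i+1}$ we thus have $Y^n_t\ge\E_t\hat Y_{t_{i+1}}$ and $\E Y^n_t\le\E\hat Y_{t_i}$. Hence
\[
\E|Y^n_t-\hat Y_t|\le\E(\hat Y_{t_i}-\hat Y_{t_{i+1}})+\E|\hat Y_{t_{i+1}}-\hat Y_t|.
\]
Integrate over $t$. The first term contributes $(T/n)(\hat Y_0-\E\xi)$. The second tends to zero by right-continuity. This proves (a).

Assume (a). Along a subsequence, $Y^n_t\to\hat Y_t$ in $L^1$ for $t$ in a set of full measure containing $T$. By Lemma \ref{comp} and Doob's inequality, if $\eta_n\to\eta$ boundedly in probability, then $\sup_s|\rho_s(\eta_n)-\rho_s(\eta)|\to0$ in probability. So (\ref{lower}) passes to the limit for $s,t$ in this set. Approximating other times from the right gives (b).
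\end{proof}

\section{Example: Mean-Variance (Cash-flow)}

We return to equation (\ref{KC}). The equation in \cite[Lemma 3.1]{KC} has further terms built from the jump integrand of the backward state. We take that integrand to be zero, as it is in the example below. The terminal value is $\Lambda(T)=\Phi(x(T))+\Psi(y(0))$, where we read the printed $\Phi_x$ as $\Phi$.

Assume that the running and terminal costs are bounded, as in the proof of \cite[Lemma 3.2]{KC}. Let $\Theta_T=\Lambda(T)+\int_0^Tf(t)\,dt$ be the total cost. Then
\[
Y_t=\theta\Big(\Lambda(t)+\int_0^tf(s)\,ds\Big),\qquad Z=\theta l,\qquad U=\theta L
\]
turns (\ref{KC}) into (\ref{EQ}), with $g=z^2/2$, $j(u)=u^2/2$ and $\xi=\theta\Theta_T$. Here $u_*=-1$, and
\[
\psi_*(u)=\tfrac12\big(((1+u)^+)^2-1\big).
\]
So $\rho$ is a recursive form of the monotone mean-variance criterion of \cite{MMRT}.

\begin{theorem}\label{app}
Let $\theta>0$, and consider bounded solutions of (\ref{KC}) with bounded costs.
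\begin{enumerate}
\item[(i)] If $0<m(\Gamma)<\infty$, there is at most one solution. A solution exists for every total cost with $\operatorname{osc}\Theta_T\le M$ if and only if
\[
\theta M\big(1-e^{-m(\Gamma)T}\big)<2.
\]
\item[(ii)] If $m(\Gamma)=\infty$, solutions exist for every total cost. Their initial values form the half-line $[\theta^{-1}\rho_0(\theta\Theta_T),\infty)$.
\item[(iii)] The stochastic exponential of $\theta\int l\,dW+\theta\iint L\,d\tN$, used in \cite{KC} to change the measure, is strictly positive for at most one solution.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\psi(-y)=y(y-2)/2$. The integral in (\ref{test}) is infinite for $c\le2$, and equals $\log\frac c{c-2}$ for $c>2$. So (i) follows from Theorem \ref{finite}, and (ii) from Theorem \ref{main}. If the exponential is strictly positive, then $U>-1$ a.e. Hence $j(U)=j_*(U)$, and $Y=\rho(\xi)$ by Proposition \ref{rho}. This proves (iii).
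\end{proof}

Now consider the contract of the introduction. Let $A\subset\Gamma$ with $0<\nu=m(A)<\infty$. The survival indicator solves the linear state equation
\[
dx(t)=-\nu x(t)\,dt-\int_Ax(t-)\,\tN(dt,d\lambda),\qquad x(0)=1.
\]
Thus $x(t)=\mathbf 1_{\{t<\tau\}}$, where $\tau$ is the time of the first atom with mark in $A$. Take the backward state equal to zero, $f=\Psi=0$ and $\Phi(x)=Mx$ with $M>0$. Put $c=\theta M$, so that $\xi=c\mathbf 1_{\{\tau>T\}}$.

If $A=\Gamma$, solving $-\beta'=\nu\psi(-\beta)$ with $\beta(T)=c$ gives the price (\ref{price}). This contract is the extremal case in the proof of Theorem \ref{finite}.

For any $m$, substitution in the monotone equation gives $\rho_t(\xi)=\bar\beta(t)x(t)$. A direct computation gives $\log\E_te^\xi=w(t)x(t)$. The positive functions $\bar\beta$ and $w$ solve
\[
-\bar\beta'=\nu\,\psi_*(-\bar\beta),\qquad -w'=\nu(e^{-w}-1),\qquad\bar\beta(T)=w(T)=c.
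\]
For $0<y\le1$ we have $e^{-y}-1<-y+y^2/2=\psi_*(-y)$. For $y>1$ we have $e^{-y}-1<-1/2=\psi_*(-y)$. Hence $\bar\beta(0)>w(0)$. By (\ref{lower}), every bounded solution of (\ref{KC}) satisfies
\begin{equation}\label{gap}
\theta\Lambda(0)\ge\bar\beta(0)>\log\E\,e^{\theta\Theta_T}.
\end{equation}
So for every $\theta>0$ and every nonzero $m$, no bounded solution represents the exponential cost of this contract.

\begin{remark}
If $c\ge1+\nu T/2$, then $\bar\beta(0)=c-\nu T/2$. On the other hand, $w(0)=c-\nu T+o(1)$ as $c\to\infty$. So $\bar\beta(0)-w(0)$ tends to $\nu T/2$. When $m(\Gamma)=\infty$, the first inequality in (\ref{gap}) is attained, and every larger value of $\theta\Lambda(0)$ occurs as well.
\end{remark}

\section{Conclusion and Remarks}

This paper has two main results, both for an infinite L\'evy measure. Theorem \ref{exist} shows that, under $\mathbf H_1$--$\mathbf H_3$, bounded solutions always exist and are never unique. Theorem \ref{main} determines their values in the convex class $\mathbf H_4$. In that class, the condition $j'\ge-1$ is necessary and sufficient for uniqueness, and it is not needed for existence. For a finite L\'evy measure the roles are reversed: uniqueness always holds, and existence is governed by (\ref{test}).

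These results fix the limits of \cite[Lemma 3.1]{KC}. With finitely many jumps, its existence statement holds exactly up to the threshold of Theorem \ref{app}(i). With infinitely many, its uniqueness statement fails for every $\theta$ and every bounded cost. In both cases, (\ref{gap}) shows that the representation of the exponential cost fails in general. As is well known, that cost corresponds to $j(u)=e^u-1-u$, which satisfies $j'>-1$. Our results concern the backward equation, and they do not rule out optimality conditions derived from this exponential generator.

We have treated bounded solutions only. Without $\mathbf H_4$, Theorem \ref{exist} gives a half-line of initial values, but we have not identified the least one.

\end{document}
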